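# The Cost of an Infinite Attribute Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In Blum's infinite attribute model, an example is a list of at most $n$ attributes from an unbounded vocabulary, and the target depends on at most $r$ attributes. Blum showed that membership queries let one carry any learner for fixed vocabularies over to this model at polynomial cost. We determine the cost of doing so without queries. For $n$ and $r$ comparable, it is $2^{\Theta(\sqrt{r\log r})}$ if the given learner's mistake bound is nearly linear in the vocabulary size, and $2^{\Theta(r/\log r)}$ if that bound is any larger polynomial. The upper bounds are deterministic and hold for every concept class. To our knowledge they give the first subexponential algorithms in this model for parities and for halfspaces with arbitrary weights. The lower bounds are unconditional and apply to every conversion that uses the given learner as a black box.

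**Keywords:** Mistake bounds, infinite attribute model, irrelevant attributes, halfspaces, parities.

## 1 Introduction

Imagine that we own a good program for classifying documents, but it must be told its vocabulary in advance. We now wish to run it on a stream in which new words keep appearing. Each document is short, and only a few words matter. If we tell the program about every word we meet, its mistake bound grows as fast as it makes mistakes. If we hold words back, the labels it sees may fit no concept at all. How much must we pay to use the program anyway?

Blum (1992) introduced the infinite attribute model to study such situations and gave two general answers. If the learner may make membership queries, the overhead is polynomial. If running time is ignored, a form of the halving algorithm makes polynomially many mistakes. Blum, Hellerstein and Littlestone (1995) showed that attribute-efficient learners, whose mistake bounds grow slowly with the vocabulary, can also be carried over. The basic case remains: an ordinary polynomial learner, no queries, and limited time. Here the known general methods either enlarge the vocabulary once for each relevant attribute or search over sets of $r$ attributes. Both cost $n^{\Omega(r)}$.

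We show that one can always do better, and we find out by how much. The answer depends on how the given learner's mistake bound grows with the number $m$ of attributes. For $n=r$, and allowing a factor polynomial in $r$ in that bound, the cost in mistakes and time is as follows.

| Mistakes on $m$ attributes | Cost of the best conversion |
|---|---|
| $m^\alpha$, $\alpha<1$ | polynomial (known) |
| $m$ or $m\log m$ | $2^{\Theta(\sqrt{r\log r})}$ |
| $m^\alpha$, $\alpha>1$ | $2^{\Theta(r/\log r)}$ |

Our upper bounds hold for all $n$ and $r$. The lower bounds match them, up to the constant in the exponent, whenever $r\le n\le r^{O(1)}$. We also show that, for every fixed $\varepsilon>0$, every polynomially learnable class can be learned with polynomially many mistakes and with time per example $n^{\varepsilon r}$ times a polynomial.

Parities and halfspaces belong in the middle row, and both become learnable in time $(nr)^{O(\sqrt{\min(n,r)})}$. For parities, the algorithms of Klivans and Servedio (2006) and of Buhrman, García-Soriano and Matsliah (2010) lead to an exponent linear in $r$. For halfspaces, Winnow (Littlestone, 1988) pays for the size of the weights, which can be exponential in $r$. The recent subexponential algorithm of Alman, Patel and Servedio (2026) for functions of halfspaces addresses a different difficulty. Its exponent grows with the dimension of the space, which here is unbounded.

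Our algorithm sorts attributes into bands by frequency, finds a band that is lightly used, and removes it. This idea comes from the lower bound of Radhakrishnan and Ta-Shma (2000) for depth-two superconcentrators. We must carry it out online, without knowing the frequencies or the attributes to be removed. Our hard examples have attributes at many different frequencies, as in the variable-density construction of Boyle et al. (2020).

We do not settle Blum's question of whether decision lists are learnable in polynomial time in this model. Our lower bound does show that no general black-box conversion can answer it positively.

## 2 The model

The attribute space is $A=\{a_1,a_2,\ldots\}$, and an *example* is a finite subset of $A$. A *concept* is a Boolean function $f$ on examples with a finite set $R_f$ of *relevant* attributes, so that $f(\mathbf x)=f(\mathbf x\cap R_f)$. In each *stage* an adversary presents an example, the learner predicts its label, and the true label is revealed. Throughout, examples have at most $n$ attributes and the concepts in the class $C$ have at most $r$ relevant attributes. The learner knows $n,r\ge1$. Logarithms are to base 2.

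If $S$ is a set of $m$ attributes, listed in increasing order, we identify subsets of $S$ with vectors in $\{0,1\}^m$. Following Blum, let $C(m)$ consist of all functions on $\{0,1\}^m$ obtained by restricting some $f\in C$ to the subsets of some such $S$.

We are given, for each $m\ge1$, a deterministic algorithm $P_m$ that learns $C(m)$ with at most $\mu(m)$ mistakes. The known bound $\mu$ is nondecreasing. Typically $\mu(m)=Km^\alpha$, where $\alpha$ is a constant and $K\ge1$ may depend on $r$ and on the description length of the target. Let $P_0$ be the obvious one-mistake learner for constants. By imposing a clock, we may assume that $P_m$ returns a prediction even after being fed labels that fit no concept.

**Definition 1** *A* conversion *is an algorithm for the infinite attribute model whose only access to $C$ is through* calls. *In a call, it chooses $m$, a labeled sequence of vectors and one further vector, and receives the prediction of $P_m$. It has* cost $T$ *if it makes at most $T$ mistakes and, in each stage, makes at most $T$ calls, all with $m\le T$, and takes at most $T$ other steps.*

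We count reading or comparing an attribute name as one step. If the $P_m$ run in polynomial time, then a conversion of cost $T$ takes time polynomial in $T$, the size of the target and the length of the names.

Our bounds involve three quantities:
$$\rho=\min(n,r),\qquad H=\rho\log\frac{2\max(n,r)}{\rho},\qquad \ell=\log(2Knr).$$
Thus $H=\Theta\big(\log\binom{n+r}{r}\big)$ measures the cost of exhaustive search, and $2^{O(\ell)}$ means "polynomial." Notice that $H\le\rho\ell$.

## 3 Learning without membership queries

It helps to see first where the simplest conversion breaks down. Blum uses it for Winnow. Keep a set $S$ of attributes and run $P_{|S|}$ on the examples restricted to $S$, updating only on mistakes. If it exceeds its mistake bound, one of those mistakes contained a relevant attribute outside $S$. So add all their attributes to $S$ and start again. This happens at most $r$ times.

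If $\mu(m)=Km^\alpha$ with $\alpha<1$, the final size $m$ of $S$ satisfies $m\le 2Knr\,m^\alpha$, and so is polynomial. If $\alpha=1$, each restart may multiply $|S|$ by $Kn$. From now on we assume $\mu(m)\ge m$.

Suppose instead that we keep only the attributes that occur often. There are few of these. An attribute that occurs rarely can spoil only a few labels. The trouble comes from attributes in between, which are too many to keep and too common to ignore.

We are free, however, to choose where "in between" lies. Among $L$ disjoint bands of frequencies, some band holds only about $r/L$ relevant attributes and about $n/L$ attributes of the current example. We will guess a set $Z$ containing the relevant attributes of that band, and set aside every example whose attributes in the band meet $Z$. On the remaining examples the band does no harm.

### 3.1 Filters

Choosing $Z$ at random would be the method of random separation (Cai, Chan and Chan, 2006). We need a deterministic version in which all examples survive about equally often. Otherwise the few spoiled examples might make up most of the survivors.

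**Definition 2** *An $(a,b)$-filter of rate $\beta$ on $\{1,\ldots,U\}$ is a multiset $\mathcal F$ of subsets with the following property. For every set $I$ of size $a$, the multiset $\mathcal F_I=\{Z\in\mathcal F:I\subseteq Z\}$ is nonempty. Moreover, for every set $J$ of size $b$ disjoint from $I$, the fraction of $Z\in\mathcal F_I$ disjoint from $J$ lies between $\beta/2$ and $2\beta$.*

We use the small-bias spaces of Alon, Goldreich, Håstad and Peralta (1992). In time polynomial in $N/\eta$, they construct a multiset of $O((N/\eta)^2)$ strings of $N$ bits on which every nonempty parity, viewed as a $\pm1$ function, has mean at most $\eta$ in absolute value.

**Lemma 1** *Let $c,d,s\ge1$ be integers, let $p=2^{-s}$, and suppose $dp\le c$. In time $(2^{cs}U)^{O(1)}$ one can construct a multiset of sets $Y\subseteq\{1,\ldots,U\}$ such that, for all disjoint $X,X'$ with $|X|\le c$ and $|X'|\le d$,*
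$$\frac34\ \le\ \frac{\Pr_Y[X\subseteq Y,\ X'\cap Y=\emptyset]}{p^{|X|}(1-p)^{|X'|}}\ \le\ \frac54 .$$

**Proof:** Take a small-bias space with $N=Us$ and $\eta=p^{20c}$. Give each element $s$ of the bits, and put it in $Y$ if they are all zero. The indicator that given bits are all zero is an average of parities. So every set $W$ satisfies $\big|\Pr[W\subseteq Y]-p^{|W|}\big|\le\eta$.

Let $\Sigma_i$ be the sum of $\Pr[X\cup W\subseteq Y]$ over the $i$-element sets $W\subseteq X'$. Let $\Sigma_i^*$ be the same sum when elements enter $Y$ independently with probability $p$. By the Bonferroni inequalities, the probability we want differs from $\sum_{i<12c}(-1)^i\Sigma_i$ by at most $\Sigma_{12c}$. The same holds in the independent case. Hence the numerator and denominator in the lemma differ by at most
$$2\Sigma^*_{12c}+\eta\sum_{i\le12c}\binom di .$$

Now $\Sigma^*_{12c}\le p^{|X|}(dp)^{12c}/(12c)!\le p^{|X|}4^{-12c}$. Also
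$$\eta\sum_{i\le 12c}\binom di\ \le\ \eta\,p^{-12c}(1+p)^d\ \le\ p^{8c}e^c\ \le\ p^c4^{-c}/8 .$$
So the difference is at most $p^{|X|}4^{-c}/4$. Finally, $(1-p)^{|X'|}\ge4^{-dp}\ge4^{-c}$, because $p\le1/2$. ∎

Dividing one estimate of the lemma by another gives two kinds of filter.

* If $(c,d)=(a,b)$, the sets $Y$ form an $(a,b)$-filter of rate $(1-p)^b$.
* If $(c,d)=(b,a)$, their complements form an $(a,b)$-filter of rate $p^b$.

In both cases the rate $\beta$ does not depend on $U$, and $\beta\ge4^{-cs}$.

### 3.2 The conversion

Fix a number $L\ge1$ of bands, and let $a=\lceil2r/L\rceil$ and $b=\lceil2n/L\rceil$. Fix also one of the filter constructions above, with rate $\beta$. We choose both in the next section.

Let $D_L$ be the least power of two that is at least $2r$. For $j=L,\ldots,1$, let $D_{j-1}$ be the least power of two such that
$$D_{j-1}>240\,r^2L\,\mu(nD_j). \tag{1}$$
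Given $M$, let $\mathcal F$ be our $(a,b)$-filter on $U=nM+a+b$ elements, and let $E=LM|\mathcal F|$. Choose $M$ to be the least power of two such that
$$M\ge D_0\quad\text{and}\quad\beta M\ge D_0\log E. \tag{2}$$
It exists because $\log E$ grows only logarithmically with $M$. Finally, put $B_j=M/D_j$. These are integers with $1\le B_0<B_1<\cdots<B_L$.

The algorithm changes its state only after its own mistakes. The *count* of an attribute is the number of earlier mistakes in which it appeared. *Band $j$*, for $1\le j\le L$, consists of the attributes whose count is at least $B_{j-1}$ and less than $B_j$.

When the count of an attribute first becomes positive, it receives the next unused number in $\{1,\ldots,nM\}$, and we identify it with this number. The other $a+b$ elements of the filter's universe are dummies. We reserve $b$ of them for the algorithm and $a$ for the analysis.

The guesses are combined by a weighted vote of *specialists*, which are predictors that may abstain (Blum, 1997; Freund et al., 1997).

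LEARN-BY-BANDS

1. There is a specialist for each triple $(j,t_0,Z)$ with $1\le j\le L$, $1\le t_0\le M$ and $Z\in\mathcal F$. Each has initial weight 1. Specialist $(j,t_0,Z)$ starts when we have made $t_0-1$ mistakes. At that moment it fixes, once and for all, the set $S$ of attributes of count at least $B_j$, and it begins a run of $P_{|S|}$.

2. Given an example $\mathbf x$, let $J_j$ be the set of its attributes in band $j$. If $|J_j|>b$, all specialists for band $j$ abstain. Otherwise pad $J_j$ with dummies to size exactly $b$. A specialist $(j,t_0,Z)$ that has started then *votes* if $Z\cap J_j=\emptyset$. Its vote is the prediction of its copy of $P_{|S|}$ on $\mathbf x\cap S$.

3. Predict the label with the larger total weight, breaking ties in favor of 0. If we are right, change nothing.

4. If we are wrong, then:
   * Multiply the weight of each voter by $3/2$ if it was right and by $1/2$ if it was wrong.
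   * Each voter gives $\mathbf x\cap S$, with the label of $\mathbf x$, to its copy of $P_{|S|}$. If its current run has now erred more than $\mu(nD_j)$ times, it begins a fresh run with the same $S$.
   * Increase the count of each attribute of $\mathbf x$ by one.

**Theorem 1** *LEARN-BY-BANDS makes fewer than $M$ mistakes on any $f\in C$.*

**Proof:** Suppose it makes $M$ mistakes, on the examples $\mathbf x_1,\ldots,\mathbf x_M$. We ignore all other stages and call the $t$th mistake *time $t$*. Counts and bands at time $t$ are those in force when the prediction is made.

*Each specialist that votes often must err often.* At each time, the wrong voters weigh at least as much as the right ones. So the total weight never rises above its initial value $E$. If a specialist has voted $g$ times and erred $e$ times, then $(3/2)^{g-e}2^{-e}\le E$, and so
$$g\le3e+2\log E. \tag{3}$$

*Choosing a band.* Call time $t$ *settled* if every relevant attribute of $\mathbf x_t$ has count at least $B_L$. At most $rB_L\le M/2$ times are unsettled.

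At any time, fewer than $L/2$ bands contain more than $a$ relevant attributes, and fewer than $L/2$ bands contain more than $b$ attributes of $\mathbf x_t$. So some band does neither. Assign one such band to each settled time.

Each relevant attribute enters band $j$ at most once and leaves it at most once. Thus the times split into at most $2r+1\le3r$ intervals, which we call *phases* of band $j$, during each of which the set of relevant attributes in that band is constant. It follows that for some band $j$ and some phase $[t_0,t_1]$ of it, at least $M/(6rL)$ settled times in the phase are assigned to $j$. Call these times *good*.

Let $I$ be the set of relevant attributes in band $j$ during this phase, padded to size $a$ with the dummies reserved for the analysis. We examine the specialists $(j,t_0,Z)$ with $Z\in\mathcal F_I$. They all use the same set $S$, and $|S|\le nM/B_j=nD_j$.

*These specialists seldom err.* Call time $t$ *spoiled* if $\mathbf x_t$ contains a relevant attribute of count less than $B_{j-1}$. At most $rB_{j-1}$ times are spoiled.

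Suppose one of our specialists votes at an unspoiled time $t$ in the phase, and let $u\in\mathbf x_t$ be relevant. Then $u$ is not in band $j$, for otherwise $u\in I\subseteq Z$ and the specialist would abstain. So its count is at least $B_j$. This was already true at time $t_0$. If not, $u$ would have left band $j$ during the phase, since counts rise by one at a time. Hence $u\in S$. We conclude that $f(\mathbf x_t\cap S)=f(\mathbf x_t)$, so the copy of $P_{|S|}$ receives a correctly labeled example.

Let $g(Z)$ be the number of votes that $(j,t_0,Z)$ casts during the phase, and let $\nu(Z)$ be the number of these cast at spoiled times. Write $\mu=\mu(nD_j)$. Every run that errs more than $\mu$ times includes a spoiled time. So the specialist errs at most $(\nu(Z)+1)(\mu+1)\le2\mu(\nu(Z)+1)$ times in the phase. By (3),
$$g(Z)\le6\mu\,(\nu(Z)+1)+2\log E. \tag{4}$$

*These specialists vote often.* At a good time, $J_j$ has size $b$ after padding and is disjoint from $I$. So at least a $\beta/2$ fraction of our specialists vote. At any time at all, at most a $2\beta$ fraction vote, since none does if $J_j$ is too large or meets $I$. Averaging (4) over $Z\in\mathcal F_I$ gives
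$$\frac{\beta M}{12rL}\ \le\ 6\mu\,(2\beta rB_{j-1}+1)+2\log E .$$
By (2) we have $\beta B_{j-1}\ge\beta B_0\ge\log E\ge1$. So the right side is at most $20r\mu\beta B_{j-1}$. Therefore $D_{j-1}=M/B_{j-1}\le240r^2L\mu$, which contradicts (1). ∎

The algorithm never needs to identify the useful band. Notice also that $\beta$ cancels from the comparison between good and spoiled times. The rate may be exponentially small, but we pay for it only once, in (2), and not once for each band.

## 4 Choosing the number of bands

More bands make the filter smaller and $D_0$ larger. Balancing the two gives our main result.

**Theorem 2** *There are deterministic conversions with the following guarantees, for every class $C$.*

*(a) If $\mu(m)=Km\log(2m)$, the cost is $2^{O(\ell+\sqrt{H\ell})}$, which is at most $(2Knr)^{O(\sqrt\rho)}$.*

*(b) If $\mu(m)=Km^\alpha$ for a constant $\alpha>1$, the cost is $2^{O(\ell+H/\log(2+H/\ell))}$.*

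*(c) If $\mu$ is as in (b), then for any constant $\varepsilon>0$ one can achieve $(2Knr)^{O(1)}$ mistakes with cost $(2Knr)^{O(1)}(2n)^{\varepsilon r}$.*

**Proof:** Let $c$ and $s$ be the parameters used in Lemma 1. We have $nrL\le D_0\le M$, and so $\log E=O(\log M+cs)$. By (2),
$$M\le(D_0\,cs/\beta)^{O(1)} .$$
The work in a stage is polynomial in $E$. Since $1/\beta\le4^{cs}$, the cost of LEARN-BY-BANDS is
$$(2^{cs}D_0)^{O(1)}. \tag{5}$$

For (a) and (b) we will have $L\le\rho$. Take $c=\min(a,b)$, $d=\max(a,b)$ and $s=\lceil\log(2d/c)\rceil$, so that $d2^{-s}\le c$. Since $2r/L\le a\le3r/L$ and $2n/L\le b\le3n/L$, we get $cs=O(H/L)$. It remains to bound $D_0$. Let $\delta_j=\log(2nD_j)$, and note that $\delta_L\le3\ell$.

(a) By (1), $\delta_{j-1}\le\delta_j+\log\delta_j+12\ell$. Since $\log(20L\ell)\le7\ell$, induction gives $\delta_{L-i}\le20(i+1)\ell$ for $0\le i\le L$. So (5) is $2^{O(L\ell+H/L)}$. Take $L=\lceil\sqrt{H/\ell}\,\rceil$, which is at most $\rho$.

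(b) Now (1) gives $\delta_{j-1}\le\alpha\delta_j+O(\ell+\log L)$, so
$$\delta_0=O\big(\alpha^L(\ell+\log L)\big). \tag{6}$$
Thus (5) is $2^{O(\alpha^L\ell+H/L)}$. Take $L=\min\big(\rho,\max(1,\lfloor\frac12\log_\alpha(H/\ell)\rfloor)\big)$. Then $\alpha^L\ell\le\alpha\ell+\sqrt{H\ell}$, which is within the claimed exponent. If $L=\rho$, then $H/L\le\ell$. Otherwise $L=\Omega(\log(2+H/\ell))$.

(c) Take $L=\lceil240/\varepsilon\rceil$, $(c,d)=(a,b)$ and $s=\lceil\log 2b\rceil$. Then $\beta=(1-2^{-s})^b\ge1/2$, and $D_0$ is polynomial by (6). So $M$ is polynomial. Also $cs=O((\varepsilon r+1)\log 2n)$, and the exponent in (5) is an absolute constant. Rescaling $\varepsilon$ gives the claim. ∎

## 5 Parities and halfspaces

A *parity* asks whether an example contains an odd number of the relevant attributes. A *halfspace* gives each relevant attribute a real weight and asks whether the total weight of the example reaches a threshold.

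**Theorem 3** *Parities and halfspaces with at most $r$ relevant attributes can be learned deterministically in the infinite attribute model, without queries, with mistakes and time per stage at most $(2nr)^{O(\sqrt{\min(n,r)})}$. If $n=O(r)$, the bound improves to $2^{O(\sqrt{r\log r})}$.*

**Proof:** For parities, let $P_m$ predict by linear algebra whenever the example lies in the span of earlier ones over GF(2). Each mistake raises the dimension of that span, so there are at most $m$ mistakes.

For halfspaces we use the cutting-plane approach of Maass and Turán (1994). A function in $C(m)$ is a threshold function of at most $r$ of the $m$ variables. It therefore has integer weights and threshold of magnitude $2^{O(r\log 2r)}$ (Muroga, Toda and Takasu, 1961). Lower the threshold by $1/2$. Then every point of $\mathbb R^{m+1}$ within distance $1/(4m+4)$ of this vector of weights and threshold represents the same function.

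Vaidya (1996) gives a polynomial-time method that finds a point of a convex set in $\mathbb R^N$ after receiving $O(N\Lambda)$ separating hyperplanes, provided the set contains a ball of radius $2^{-\Lambda}$ and lies within distance $2^\Lambda$ of the origin. Let $P_m$ predict with the method's current point. Each mistake gives a hyperplane separating that point from the small ball above. So $P_m$ makes $O(m(r\log2r+\log2m))$ mistakes.

In both cases Theorem 2(a) applies with $K=O(r\log 2r)$. ∎

For parities there is cryptographic evidence that no algorithm of any kind does much better. Consider a keyed function
$$F_\kappa(z)=\bigoplus_{i=1}^r\,[\,\phi_i(z)=\psi_i(\kappa)\,],$$
where the $\phi_i$ are public and easy to compute. Present $z$ as the example $\{(i,\phi_i(z)):i\le r\}$. Then $F_\kappa$ is the parity of the $r$ attributes $(i,\psi_i(\kappa))$. So Theorem 3 predicts every such function at cost $2^{O(\sqrt{r\log r})}$, however the $\phi_i$ and $\psi_i$ are designed. The candidate weak pseudorandom function of Boyle et al. (2020) has this form, with conjectured security $2^{\Omega(\sqrt r)}$. If that conjecture holds, our exponent for parities with $n=r$ is optimal to within a factor $O(\sqrt{\log r})$.

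## 6 A matching lower bound

We now show, with no assumption, that parts (a) and (b) of Theorem 2 cannot be improved. The conversion may be randomized, and its computation between calls is free.

**Theorem 4** *For all constants $\alpha,\gamma\ge1$ there is $c_0>0$ such that the following holds for all sufficiently large $r$ and all $r\le n\le r^\gamma$. There is a number $T$ with*
$$\log T\ \ge\ \begin{cases}c_0\sqrt{H\log r}&\text{if }\alpha=1,\\ c_0H/\log r&\text{if }\alpha>1,\end{cases}$$
*such that for every conversion making at most $T$ calls per stage, there are a class $C$, learners $P_m$ with $\mu(m)=n^8m^\alpha$, a target in $C$ and a sequence of examples on which the conversion makes at least $T/3$ mistakes with probability at least $1/2$.*

In this range $\ell=\Theta(\log r)$ and $\log(2+H/\ell)=\Theta(\log r)$, so the exponents agree with those of Theorem 2.

The target will be a random function of its relevant attributes. The learner $P_m$ knows this function, but uses its knowledge only after being shown about $n^7m^\alpha$ correctly labeled patterns. For every $m$ there will be a group of relevant attributes that are too well hidden to fit into $m$ variables, and too common to be avoided in that many examples.

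### 6.1 The examples

Let $T=2^k$ and $w=\lfloor n/r\rfloor$. Define $m_0=1$ and $m_j=\lfloor nm_{j-1}^\alpha\rfloor$. Let $L$ be the least $j$ with $m_j\ge T$, and put $q_j=n^3m_j$. For each $1\le m\le T$ there is a *level* $j\in\{1,\ldots,L\}$ with $m_{j-1}\le m\le m_j$, and hence with
$$n^3m\ \le\ q_j\ \le\ n^4m^\alpha. \tag{7}$$

We need $k\le r/2$ and $240kL\le H$. If $\alpha=1$, then $L=\lceil k/\log n\rceil$, so we may take $k$ to be a small constant times $\sqrt{H\log r}$. If $\alpha>1$, then $L\le2+\log_\alpha k$. Since $H\le\gamma r\log r$, we may then take $k$ to be a small constant times $H/\log r$.

Let $h=\lfloor r/(2L)\rfloor$. As $L\le k\le r/2$, we have $h\ge r/(4L)$. Also $\log(4w)\ge\log(2n/r)=H/r$ and $\log(4w)\le3\sqrt w$. Therefore
$$k\ \le\ \frac{h\log(4w)}{60}\ \le\ \frac{h\sqrt w}{20}. \tag{8}$$

Call $a_1,\ldots,a_k$ the *index attributes*. From the remaining attributes take disjoint *pools* $A_1,\ldots,A_{Lh}$, with $h$ pools of size $q_j$ at each level $j$. There is one example $\mathbf x_t$ for each $t\in\{0,1\}^k$. It contains the index attributes indicated by $t$, together with at most $w$ attributes from each pool. Its size is at most $r/2+wr/2\le n$.

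Given a set $Q$ of indices, call an attribute *light* if it belongs to $\mathbf x_t$ for fewer than $3r^2$ of the $t\in Q$. Say that $Q$ *covers* a pool if less than a $1/(4\sqrt w)$ fraction of the pool is light.

**Lemma 2** *The examples can be chosen so that, for each level $j$, every set $Q$ of $600r^2q_j$ indices covers at least $h/2$ pools of level $j$.*

**Proof:** For each example and each pool, draw $w$ attributes independently and uniformly. Fix $j$, and write $q=q_j$, $\theta=600r^2q$, $h'=\lceil h/2\rceil$ and $N=\theta h'$.

If the claim fails at level $j$, there are a set $Q$ of size $\theta$, some $h'$ pools $A_i$, and sets $Y_i\subseteq A_i$ of light attributes, each of size at least $q/(4\sqrt w)$. Among the $N$ pairs $(t,i)$, at most $3r^2qh'=N/200$ then have $\mathbf x_t\cap Y_i\ne\emptyset$.

For a fixed choice of $Q$, the pools and the sets $Y_i$, the events $\mathbf x_t\cap Y_i=\emptyset$ are independent. Each has probability at most $e^{-\sqrt w/4}$. So the chance that at most $N/200$ of them fail is at most
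$$(200e)^{N/200}\exp\Big(-\frac{199}{800}N\sqrt w\Big)\ \le\ e^{-N\sqrt w/5}.$$
There are at most $2^{k\theta+h+qh'}$ choices. By (8), $k\theta\le N\sqrt w/10$, and $h+qh'\le N/200$. So level $j$ fails with probability at most $e^{-N/8}$. Since $N\ge600r^2$ and $L\le r$, these probabilities sum to less than 1. ∎

Fix such examples from now on.

### 6.2 The class and its learners

A *pattern* is an element of $\{0,1\}^k\times\{0,1\}^{Lh}$, and its first part is its *index*. Let $G$ be a Boolean function on patterns. For $u=(u_1,\ldots,u_{Lh})$ with $u_i\in A_i$, let $f_u(\mathbf x)$ be the value of $G$ on the pattern recording which of $a_1,\ldots,a_k,u_1,\ldots,u_{Lh}$ belong to $\mathbf x$. The class $C$ consists of all the $f_u$. Each has at most $k+Lh\le r$ relevant attributes.

Every function in $C(m)$ has the form $G\circ\tau$, where $\tau$ is a map from $\{0,1\}^m$ to patterns specified by two things:

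* a set $\sigma$ of at most $m$ index positions, which receive the first $|\sigma|$ variables in order, the other index positions being 0;
* for each pool, either one of the $m$ variables or the constant 0.

This is because the index attributes come first in the ordering of $A$. There are at most $2^k(m+1)^{Lh}\le(m+1)^r$ such maps.

Let $\Theta_m=\lceil n^7m^\alpha\rceil$. Given a labeled sequence of vectors $v$ and a map $\tau$, list the distinct patterns $\tau(v)$ in order of first appearance, each with the label it had on that appearance. The sequence *unlocks* $\tau$ if the list has at least $\Theta_m$ entries and the first $\Theta_m$ labels agree with $G$. If a sequence unlocks $\tau$, so does every extension of it.

LEARNER $P_m$

1. Keep one adviser for each map $\tau$.
2. On a vector $v$, adviser $\tau$ predicts $G(\tau(v))$ if the sequence so far unlocks $\tau$. Otherwise it predicts the label listed for $\tau(v)$, or 0 if that pattern is new.
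3. Combine the advisers by the Weighted Majority algorithm.

The adviser for the true map errs at most $\Theta_m$ times. Weighted Majority with $N$ advisers, one of which errs at most $e$ times, makes at most $3(e+\log N)$ mistakes (Littlestone and Warmuth, 1994). So $P_m$ learns $C(m)$ with at most $3(\Theta_m+r\log(m+1))\le n^8m^\alpha$ mistakes, whatever $G$ is.

**Proof of Theorem 4:** Choose $G$ and $u$ uniformly and independently. Present the $T$ examples in a fixed order, with labels $y_t=f_u(\mathbf x_t)$. Call the pattern of $\mathbf x_t$ under $u$ *genuine*, and call all other patterns *spurious*. There is exactly one genuine pattern with each index. Hence the label sequence $y$ is uniform and independent of $u$. Given $u$ and $y$, the values of $G$ on spurious patterns are independent and uniform.

Consider an *ideal run*, in which every call is answered as though no map were ever unlocked. We cut the conversion off after $T$ calls in any stage. The ideal run depends only on $y$ and the conversion's coins. Each prediction is independent of the label being predicted, so by Hoeffding's inequality it makes at least $T/3$ mistakes except with probability $e^{-T/18}$.

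The real run is identical to the ideal one unless some call in the ideal run unlocks a map. Fix $y$ and the coins, which fixes these calls. There are at most $T^2$ of them. We show that each unlocks a map with probability at most $2T^{-3}$.

Fix one call, made to $P_m$, and let $e_m=\lceil r\log(m+1)\rceil+3k$. Note that $e_m\le\Theta_m/2$. Only maps whose lists have at least $\Theta_m$ entries can be unlocked. Call such a map *faithful* if at most $e_m$ of its first $\Theta_m$ patterns are spurious. This property depends only on $u$. Given $u$, an unfaithful map is unlocked with probability at most $2^{-e_m}$. So the chance that any unfaithful map is unlocked is at most $(m+1)^r2^{-e_m}\le T^{-3}$.

It remains to bound the probability, over $u$, that a faithful map exists. Such a map has at least $\Theta_m/2$ genuine patterns, so we may assume $m\le\Theta_m/2\le T$. Then $e_m\le r(k+1)+1+3k\le r^2$. Choose a level $j$ satisfying (7), and let $\theta=600r^2q_j$. For large $r$ we have $\theta\le\Theta_m/2$.

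Fix the set $\sigma$. It determines the index of every vector in the call's labeled sequence. If fewer than $\theta$ distinct indices occur, no map with this $\sigma$ is faithful. Otherwise let $Q$ consist of the first $\theta$ distinct indices. Form a matrix $V$ with $m$ columns and one row for each $t\in Q$, namely the first vector with index $t$. Neither $Q$ nor $V$ depends on $u$.

Suppose $\tau$ is faithful and uses $\sigma$. Its first $\Theta_m$ patterns have at least $\theta$ distinct indices, so they include the patterns of all rows of $V$. Thus all but at most $r^2$ rows of $V$ have genuine patterns. For an attribute $z$, let $\chi_z\in\{0,1\}^Q$ record which examples contain $z$. We have shown:

> For every pool $A_i$, the vector $\chi_{u_i}$ is within Hamming distance $r^2$ of the zero vector or of a column of $V$. $(*)$

Let $A_i$ be a pool of level $j$ that $Q$ covers. We count the attributes $z\in A_i$ that are not light and could serve as $u_i$ in $(*)$. The vector $\chi_z$ has at least $3r^2$ ones, so it is not close to zero. If it is within distance $r^2$ of a column, that column has at least $2r^2$ ones, and $\chi_z$ shares at least half of them. Each example has at most $w$ attributes from $A_i$, so one column serves at most $2w$ such attributes. By (7), the probability that $u_i$ satisfies $(*)$ is therefore at most
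$$\frac1{4\sqrt w}+\frac{2wm}{q_j}\ \le\ \frac1{2\sqrt w}.$$

By Lemma 2, $Q$ covers at least $h/2$ pools of level $j$, and the $u_i$ are independent. Summing over the at most $T$ choices of $\sigma$ and using (8), a faithful map exists with probability at most $T(4w)^{-h/4}\le T^{-3}$.

So the real run makes at least $T/3$ mistakes with probability at least $1-2/T-e^{-T/18}\ge1/2$. By averaging, the same holds for some fixed $G$ and $u$. ∎

## 7 Conclusions

Any polynomial mistake-bound learner can be moved to an infinite attribute space without membership queries and without exhaustive search. The cost of the best general method has three regimes, according to whether the learner's mistake bound grows as a sublinear, linear or superlinear power of the number of attributes. With queries, Blum's theorem makes all three polynomial. Theorems 2 and 4 therefore measure how much those queries save.

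Theorem 4 concerns black-box conversions, and its hard learners are oracles that need not be efficient. A particular class may well be easier. For decision lists, the polynomial representations of Klivans and Servedio (2006) already lead to an exponent of about $r^{1/3}$, and we have not decided whether polynomial time is possible. For parities, the square root is optimal if the conjecture of Boyle et al. holds. For halfspaces we know of no comparable evidence. It is open whether the geometry of the real numbers can be used to go below the square root.
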